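# A Short Proof of the Simulation Cost Bound for Convex Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zheng and Lavaei showed that a truncated stochastic subgradient method finds an $\epsilon$-optimal point of an $L^\natural$-convex function on $\{1,\dots,N\}^d$, with probability $1-\delta$, from $\tilde O(d^2N^2\epsilon^{-2}\log(1/\delta))$ simulation replications. We give a short, self-contained proof of this theorem for the same algorithm, including the lower-order terms and with explicit constants. The subgradient inequality comes from integrating the definition of discrete mid-point convexity. Truncation is handled by one pointwise inequality, so its bias is never estimated. A few more lines remove a logarithm from the bound and show that truncation can be omitted.

**Key words:** discrete optimization via simulation, $L^\natural$-convex functions, stochastic subgradient method, simulation costs

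## 1. Introduction

Staffing levels, inventory positions and dock allocations are integer decisions whose performance often has to be estimated by simulation. With $d$ variables taking $N$ values each, simulating all $N^d$ alternatives is out of reach. Zhang, Zheng and Lavaei (2020), referred to below as ZZL, showed that a polynomial number of replications suffices when the objective is discretely convex. Their main result, Theorem 4, states that a projected and truncated stochastic subgradient descent (SSGD) method selects a good solution with high probability at cost

$$
O\left[\frac{d^2N^2}{\epsilon^2}\log\frac1\delta+\frac{d^3N^2}{\epsilon^2}\log\frac{d^2N}{\epsilon^3}+\frac{d^3N^2L^2}{\epsilon^2}\right]
=\tilde O\left[\frac{d^2N^2}{\epsilon^2}\log\frac1\delta\right],\tag{1}
$$

where $L$ is a Lipschitz constant. This note proves that theorem directly from the definitions. The lower bounds and the biased-gradient results of ZZL are not considered.

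### 1.1. Main Results and Contributions

Theorem 2 below is the theorem of ZZL with explicit parameters, valid for every $\delta\in(0,1)$. Two observations replace most of the original proof.

First, define the continuous extension of $f$ by $\tilde f(x)=\int_0^1 f(\lfloor x+u\mathbf 1\rfloor)\,du$. Integrating the discrete mid-point inequality over $u$ gives $\tilde f(z)+f(y)\ge2\tilde f((z+y)/2)$ for real $z$ and integral $y$. Iterating this inequality yields the subgradients and the convexity of $\tilde f$ together.

Second, truncation adds at most a tail probability to the moment generating function of the gradient error. A single Chernoff bound therefore covers both bias and fluctuation.

**Table 1.** Ingredients of the two proofs. Statement numbers refer to the arXiv version of ZZL.

| Task | ZZL | This note |
|---|---|---|
| Defining the extension | Lovász extensions on unit cubes, checked to agree on overlaps (Theorem 3) | One formula |
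| Convexity and subgradients | Cited results on submodularity, the Lovász extension and integral convexity (Lemmas 1–3, Theorem 3) | Repeated halving (Theorem 1) |
| Truncated noise | A bias estimate, a centered martingale and an Azuma inequality for sub-Gaussian tails (Lemmas EC.1–EC.3) | One pointwise inequality (Lemma 1) and Markov's inequality |
| Descent and rounding | Telescoping and a union bound | The same |

Theorem 3 is a by-product. It replaces the logarithm in the middle term of (1) by $1$, with or without truncation.

### 1.2. Literature Review

The algorithm, the bound (1) and the plan of extending, descending and rounding are due to ZZL; see also Zhang et al. (2021). Yokoyama et al. (2024) analyze an online version in expectation, quoting the convexity of the extension from the literature.

That convexity is classical; see Lovász (1983), Hajek (1985), Favati and Tardella (1990), Fujishige and Murota (2000) and Murota (2003). Iwamasa (2026) treats it for general root systems. Writing the extension as an average over a random threshold is also standard (Hazan and Kale 2012, Yokoyama et al. 2024). Thus the statement of Theorem 1 is known, and our contribution is its proof. The closest argument we know is that of Alfonsi (2015). He proves convexity of the Choquet integral by a dyadic induction that splits the integral of an integer-valued $X$ into those of $\lfloor X/2\rfloor$ and $\lfloor(X+1)/2\rfloor$. Our halving step uses a splitting of the same kind.

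The telescoping estimate for projected gradient steps is the usual one (Zinkevich 2003). Its combination with exponential moments of the noise and of the squared noise follows Nemirovski et al. (2009) and Liu et al. (2023). General bounds such as Theorem 3.1 of the latter measure the noise by its norm, and applied directly they give $d^3$ in the leading term of (1). Analyses of clipped methods commonly separate a bias term from a martingale term; see, for example, Nguyen et al. (2023). ZZL do so too, using the inequality of Shamir (2011). Lemma 1 makes this separation unnecessary here.

### 1.3. Notation

We write $[N]=\{1,\dots,N\}$, $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector and $\mathbb I$ for an indicator. Floors and ceilings act componentwise. The Euclidean projection onto $[1,N]^d$ is $\mathcal P$. The operator $\mathcal T_M$ clips each component to $[-M,M]$, and $\mathcal T_\infty$ is the identity.

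A random variable $Z$ is *sub-Gaussian with parameter $v$* if $\mathbb Ee^{sZ}\le e^{s^2v/2}$ for all real $s$. Parameters add over independent sums. By Markov's inequality, each of $\mathbb P(Z\ge a)$ and $\mathbb P(Z\le-a)$ is then at most $e^{-a^2/(2v)}$ for $a\ge0$.

As in ZZL, the noise level $\sigma$ counts as a constant in asymptotic notation unless it is displayed. The symbols $\tilde O$ and $\tilde\Theta$ also suppress additive terms that do not depend on $\delta$.

## 2. Model and Framework

The goal is to minimize $f(x)=\mathbb E[F(x,\xi_x)]$ over $\mathcal X=[N]^d$, where $N\ge2$ and $d\ge1$. Each replication at $x$ returns a fresh independent copy of $F(x,\xi_x)$. Fix a minimizer $x^*$ and let $f^*=f(x^*)$. The assumptions are those of ZZL.

**Assumption 1.** For a known $\sigma>0$ and every $x\in\mathcal X$, the error $F(x,\xi_x)-f(x)$ is sub-Gaussian with parameter $\sigma^2$.

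**Assumption 2.** The function $f$ is $L^\natural$-convex, that is,
$$
f(x)+f(y)\ge f\left(\left\lfloor\frac{x+y}2\right\rfloor\right)+f\left(\left\lceil\frac{x+y}2\right\rceil\right),\qquad\forall x,y\in\mathcal X.
$$

**Assumption 3.** For a known $L$, we have $|f(x)-f(y)|\le L$ whenever $x,y\in\mathcal X$ and $\|x-y\|_\infty\le1$.

### 2.1. Simulation Costs

Let $\epsilon>0$ and $\delta\in(0,1)$. A random point $\hat x\in\mathcal X$ is an *$(\epsilon,\delta)$-PGS solution* (probability of good selection) if $\mathbb P(f(\hat x)\le f^*+\epsilon)\ge1-\delta$. The *simulation cost* of an algorithm is the number of replications it uses.

Let $\mathcal{MC}$ be the class of models satisfying Assumptions 1–3. We write $T(\epsilon,\delta,\mathcal{MC})$ for the infimum, over algorithms with the PGS guarantee on $\mathcal{MC}$, of the worst-case expected simulation cost.

### 2.2. Discrete Convex Functions and Their Extension

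A *chain* is given by a point $S^0\in[N-1]^d$ and a permutation $\alpha$ of $[d]$. Its points are $S^0$ and $S^i=S^{i-1}+e_{\alpha(i)}$ for $i\in[d]$. They are the vertices of the simplex
$$
\Delta=\{S^0+v:\ 1\ge v_{\alpha(1)}\ge\dots\ge v_{\alpha(d)}\ge0\}.
$$
We call it a *chain for $x$* if $x\in\Delta$. Every $x\in[1,N]^d$ has a chain: take a unit cube $S^0+[0,1]^d$ containing $x$ and sort the components of $x-S^0$. The $S^i$ are the neighboring points of $x$ in the terminology of ZZL.

The *difference vector* $g$ of the chain is defined by
$$
g_{\alpha(i)}=f(S^i)-f(S^{i-1}),\qquad i\in[d].
$$
Assumption 3 gives $\|g\|_\infty\le L$. Finally, let
$$
\tilde f(x)=\int_0^1f(\lfloor x+u\mathbf 1\rfloor)\,du,\qquad x\in[1,N]^d.
$$
The argument of $f$ lies in $\mathcal X$ for $u\in[0,1)$, and $\tilde f=f$ on $\mathcal X$.

**Theorem 1.** *Suppose that Assumption 2 holds. Let $S^0,\dots,S^d$ be a chain for $x\in[1,N]^d$, with difference vector $g$. Then*

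*(i) $\min_if(S^i)\le\tilde f(x)$;*

*(ii) $\tilde f(z)\ge\tilde f(x)+\langle g,z-x\rangle$ for all $z\in[1,N]^d$.*

*In particular, $\tilde f$ is convex.*

The proof is in EC.1.

## 3. The Simulation-optimization Algorithm and Its Expected Simulation Cost

Given a chain, $2d$ independent replications produce the estimator
$$
\hat g_{\alpha(i)}=F(S^i,\xi_i^1)-F(S^{i-1},\xi_{i-1}^2),\qquad i\in[d].\tag{2}
$$
The components of $\hat g-g$ are independent and sub-Gaussian with parameter $2\sigma^2$. The following procedure is Algorithm 2 of ZZL, with their rounding step written out.

**Algorithm 1** (projected and truncated SSGD)

*Input:* $\epsilon$, $\delta$, number of iterations $T$, step size $\eta$, threshold $M$.

1. Pick any $x^0\in\mathcal X$.
2. For $t=0,\dots,T-1$, take a chain for $x^t$, form $\hat g^t$ by (2), and set
$$\tilde g^t=\mathcal T_M(\hat g^t),\qquad x^{t+1}=\mathcal P(x^t-\eta\tilde g^t).$$
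3. Take a chain for $\bar x=\frac1T\sum_{t=0}^{T-1}x^t$. Simulate each of its points $n=\lceil32\sigma^2\epsilon^{-2}\log(8d/\delta)\rceil$ times.
4. Return a point of this chain with the smallest sample mean.

The simulation cost is exactly $2dT+(d+1)n$. Throughout, put
$$
r=1+\frac{128\,d^2N^2\sigma^2}{\epsilon^2}.
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Algorithm 1 returns an $(\epsilon,\delta)$-PGS solution whenever*
$$
M\ge L+2\sigma\sqrt{\log r},\qquad
T\ge\max\left\{\frac{128\,dN^2\sigma^2}{\epsilon^2}\log\frac2\delta,\ \frac{16\,d^2N^2M^2}{\epsilon^2}\right\},\qquad
\eta=\frac N{M\sqrt T}.\tag{3}
$$
*The two inequalities are satisfied by*
$$
\begin{aligned}
T&=\left\lceil\frac{128\,dN^2\sigma^2}{\epsilon^2}\log\frac2\delta+2r\log(2r^2)+\frac{64\,d^2N^2L^2}{\epsilon^2}\right\rceil=\tilde\Theta\left[\frac{dN^2}{\epsilon^2}\log\frac1\delta\right],\\
M&=L+2\sigma\sqrt{\log(rT)}=\tilde\Theta\left[\sqrt{\log\frac{dNT}\epsilon}\right].
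\end{aligned}\tag{4}
$$
*With this choice and $\epsilon\le1$, the simulation cost, and hence $T(\epsilon,\delta,\mathcal{MC})$, is bounded by (1).*

The proof is in EC.2. The condition $\epsilon\le1$ serves only to write the cost in the form (1), whose middle logarithm is negative for large $\epsilon$. Theorem 3 gives a bound without that logarithm for every $\epsilon>0$.

The lower bound on $M$ in (3) does not involve $\delta$. Hence any threshold of order $\sqrt{\log(dNT/\epsilon)}$, including the one used in the proof of ZZL, is admissible under their standing assumption that $\delta$ is small.

The only fact we need about the error caused by truncation is the following.

**Lemma 1.** *Let $\gamma\in[-L,L]$ and $L\le M\le\infty$, and let $Z$ be sub-Gaussian with parameter $2\sigma^2$. Then $W=\mathcal T_M(\gamma+Z)-\gamma$ satisfies*
$$
\mathbb Ee^{sW}\le\exp(s^2\sigma^2+p)\quad\text{for all }s\in\mathbb R,\qquad\text{where }p=e^{-(M-L)^2/(4\sigma^2)}.
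$$

*Proof.* Replacing $(\gamma,Z,s)$ by $(-\gamma,-Z,-s)$ if necessary, assume $s\ge0$. If $\gamma+Z\ge-M$, then $W\le Z$. Otherwise $W=-M-\gamma\le0$ and $Z<L-M$. In both cases,
$$
e^{sW}\le e^{sZ}+\mathbb I\{Z<L-M\}.
$$
Taking expectations gives $\mathbb Ee^{sW}\le e^{s^2\sigma^2}+p\le e^{s^2\sigma^2}(1+p)\le e^{s^2\sigma^2+p}$. ∎

This lemma also bypasses two steps of the original argument that need repair. The proof of Lemma EC.2 in ZZL truncates the centered noise, whereas the algorithm truncates the gradient plus the noise. The proof of their Lemma EC.3 applies a centered tail bound with parameter $d\sigma^2$ to $\|\hat g-g\|_1$, whose mean is of order $d\sigma$ for Gaussian noise.

## 4. Expected Simulation Cost without Truncation

The middle logarithm in (1) appears because the step size is tied to $M$. Choosing the step size separately removes it.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. For all $\epsilon>0$ and $\delta\in(0,1)$,*
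$$
T(\epsilon,\delta,\mathcal{MC})=O\left[\frac{d^2N^2\sigma^2}{\epsilon^2}\log\frac1\delta+\frac{d^3N^2(L^2+\sigma^2)}{\epsilon^2}\right],
$$
*with an absolute implied constant. If $\epsilon>NL$, no simulation is needed. If $\epsilon\le NL$, Algorithm 1 returns an $(\epsilon,\delta)$-PGS solution at this cost for any $M\in[L+2\sigma\sqrt{\log r},\infty]$, with $K=2L+3\sigma$ and*
$$
T=\left\lceil\frac{128\,dN^2\sigma^2}{\epsilon^2}\log\frac4\delta+\frac{16\,d^2N^2K^2}{\epsilon^2}\right\rceil,\qquad\eta=\frac N{K\sqrt T}.
$$

The proof is in EC.3. ZZL attribute the improvement of the leading term from $d^3$ to $d^2$ to truncation. The case $M=\infty$ shows that the independence of the components in (2) is already enough.

## 5. Conclusion

The simulation cost bound of ZZL follows from a halving inequality for the extension, a telescoping sum, a Chernoff bound for the iterations and a union bound for the rounding. It needs no structure theory of submodular or $L^\natural$-convex functions. The gap between this bound and the lower bound of order $d\epsilon^{-2}\log(1/\delta)$ in ZZL is not addressed here.

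---

# Supplementary Material: Proofs of Statements

## EC.1. Proof of Theorem 1

Let $\ell(z)=f(S^0)+\langle g,z-S^0\rangle$. This affine function agrees with $f$ at $S^0,\dots,S^d$.

**Step 1: $\tilde f=\ell$ on $\Delta$.** Let $z=S^0+v\in\Delta$ and $u\in[0,1)$. The vector $\lfloor z+u\mathbf 1\rfloor-S^0$ is the indicator vector of $\{j:v_j\ge1-u\}$. This set has the form $\{\alpha(1),\dots,\alpha(i)\}$ for some $0\le i\le d$, so $\lfloor z+u\mathbf 1\rfloor$ is a point of the chain.

Thus $\tilde f(z)$ is a weighted average of the values $f(S^i)$, which proves (i). Since $\int_0^1\lfloor a+u\rfloor\,du=a$ for every real $a$, we also get
$$
\tilde f(z)=\int_0^1\ell(\lfloor z+u\mathbf 1\rfloor)\,du=\ell(z).
$$

**Step 2: halving.** Let $z\in[1,N]^d$, $y\in\mathcal X$ and $m=(z+y)/2$. For $u\in[0,1)$, put $w=\lfloor z+u\mathbf 1\rfloor$. Since $y$ is integral, $w+y=\lfloor2m+u\mathbf 1\rfloor$. The identities $\lfloor\lfloor a\rfloor/2\rfloor=\lfloor a/2\rfloor$ and $\lceil\lfloor a\rfloor/2\rceil=\lfloor(a+1)/2\rfloor$ turn Assumption 2 for the pair $w,y$ into
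$$
f(\lfloor z+u\mathbf 1\rfloor)+f(y)\ge f\left(\left\lfloor m+\tfrac u2\mathbf 1\right\rfloor\right)+f\left(\left\lfloor m+\tfrac{u+1}2\mathbf 1\right\rfloor\right).
$$
As $u$ runs over $[0,1)$, the shifts $u/2$ and $(u+1)/2$ run over the two halves of $[0,1)$. Integrating therefore gives
$$
\tilde f(z)+f(y)\ge2\tilde f\left(\frac{z+y}2\right).\tag{5}
$$

**Step 3: $\tilde f\ge\ell$ everywhere.** The function $h=\tilde f-\ell$ vanishes on $\Delta$. Taking $y=S^i$ in (5) gives
$$
h(z)\ge2h\left(\frac{z+S^i}2\right),\qquad z\in[1,N]^d,\quad i=0,\dots,d.
$$
Move $z$ halfway to $S^0$, then halfway to $S^1$, and so on up to $S^d$. This sweep sends $z$ to
$$
2^{-(d+1)}\Big(z+\sum_{i=0}^d2^iS^i\Big)=c+2^{-(d+1)}(z-c),\qquad\text{where }c=\frac{\sum_{i=0}^d2^iS^i}{2^{d+1}-1}.
$$
The point $c$ puts positive weight on every vertex of the $d$-dimensional simplex $\Delta$, so it is interior to $\Delta$. The point $z_k$ reached after $k$ sweeps tends to $c$, and hence lies in $\Delta$ for large $k$. For such $k$,
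$$
h(z)\ge2^{k(d+1)}h(z_k)=0.
$$
Consequently $\tilde f(z)\ge\ell(z)=\tilde f(x)+\langle g,z-x\rangle$, which is (ii). Since every point has a chain, $\tilde f$ is the maximum of the affine functions $\ell$ over all chains, and so it is convex. ∎

## EC.2. Proof of Theorem 2

**Step 1: descent.** Let $g^t$ be the difference vector of the chain used in iteration $t$. Sums over $t$ run from $0$ to $T-1$. Define
$$
R=\sum_t\langle\tilde g^t-g^t,\,x^*-x^t\rangle.
$$
Projection does not increase the distance to $x^*$, so
$$
2\eta\langle\tilde g^t,x^t-x^*\rangle\le\|x^t-x^*\|_2^2-\|x^{t+1}-x^*\|_2^2+\eta^2\|\tilde g^t\|_2^2.
$$
We apply Theorem 1, sum this inequality over $t$, and use $\|x^0-x^*\|_2^2\le dN^2$ to obtain
$$
\tilde f(\bar x)-f^*\le\frac1T\sum_t\langle g^t,x^t-x^*\rangle\le\frac{dN^2}{2\eta T}+\frac\eta{2T}\sum_t\|\tilde g^t\|_2^2+\frac RT.\tag{6}
$$
Since $\|\tilde g^t\|_2^2\le dM^2$, condition (3) bounds the sum of the first two terms on the right by $dNM/\sqrt T\le\epsilon/4$.

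**Step 2: noise.** Condition on everything that precedes the replications of iteration $t$. Then $x^t$ and $g^t$ are fixed, the components of $\tilde g^t$ are independent, and $|x_i^*-x_i^t|\le N$. Lemma 1 applies to each component, and the lower bound on $M$ gives $p\le1/r$. Multiplying over the $d$ components and taking conditional expectations successively over the $T$ iterations yields
$$
\mathbb Ee^{\lambda R}\le\exp\left[T\left(d\lambda^2N^2\sigma^2+d/r\right)\right],\qquad\lambda>0.
$$
Choose $\lambda=\epsilon/(8dN^2\sigma^2)$ and put $\kappa=\epsilon^2/(128\,dN^2\sigma^2)$. Then $\lambda\epsilon/4=4\kappa$, $d\lambda^2N^2\sigma^2=2\kappa$ and $d/r\le\kappa$. Markov's inequality gives
$$
\mathbb P(R/T\ge\epsilon/4)\le e^{-\kappa T}.\tag{7}
$$
By (3), the right side is at most $\delta/2$. Hence $\tilde f(\bar x)\le f^*+\epsilon/2$ with probability at least $1-\delta/2$.

**Step 3: rounding.** On that event, Theorem 1(i) shows that some point of the final chain has value at most $f^*+\epsilon/2$. Given the chain, each of the $d+1$ sample means errs by at least $\epsilon/4$ with probability at most
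$$
2e^{-n\epsilon^2/(32\sigma^2)}\le\frac\delta{4d}.
$$
So all the errors are below $\epsilon/4$ with probability at least $1-\delta/2$. When both events occur, the returned point has value at most $f^*+\epsilon/2+2\cdot\epsilon/4=f^*+\epsilon$. This is the PGS guarantee.

**Step 4: the parameters (4).** The only inequality in (3) that is not immediate is $T\ge16\,d^2N^2M^2/\epsilon^2$. We have $M^2\le2L^2+8\sigma^2\log(rT)$ and
$$
\log(rT)=\log(2r^2)+\log\frac T{2r}\le\log(2r^2)+\frac T{2r}.
$$
Therefore
$$
\frac{16\,d^2N^2M^2}{\epsilon^2}\le\frac{32\,d^2N^2L^2}{\epsilon^2}+r\log(rT)\le\frac{32\,d^2N^2L^2}{\epsilon^2}+r\log(2r^2)+\frac T2\le T.
$$
If $\epsilon\le1$, then $dN/\epsilon\ge2$, so $r=O(d^2N^2/\epsilon^2)$ and $\log(2r^2)=O(\log(d^2N/\epsilon^3))$. Thus $2dT$ is bounded by (1). So is the rounding cost $(d+1)n=O(d\epsilon^{-2}\log(8d/\delta))$. ∎

## EC.3. Proof of Theorem 3

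Any point of $\mathcal X$ is joined to $x^*$ by fewer than $N$ steps of $\ell_\infty$-length one within $\mathcal X$. If $\epsilon>NL$, every point is therefore $\epsilon$-optimal. Assume from now on that $\epsilon\le NL$.

Inequalities (6) and (7) hold for every $\eta>0$ and every $M$ in the stated range, and now $e^{-\kappa T}\le\delta/4$. It suffices to show that, with probability at least $1-\delta/4$,
$$
\sum_t\|\tilde g^t\|_2^2\le dTK^2.\tag{8}
$$
Indeed, the first two terms on the right of (6) then sum to at most $dNK/\sqrt T\le\epsilon/4$. Thus $\tilde f(\bar x)\le f^*+\epsilon/2$ with probability at least $1-\delta/2$, and Step 3 of EC.2 applies unchanged.

Let $Z$ be sub-Gaussian with parameter $2\sigma^2$, and let $G$ be an independent standard normal variable. Then
$$
\mathbb Ee^{Z^2/(8\sigma^2)}=\mathbb Ee^{GZ/(2\sigma)}\le\mathbb Ee^{G^2/4}=\sqrt2\le e^{1/2}.
$$
Put $Q=\sum_t\|\hat g^t-g^t\|_2^2$. Conditioning as in Step 2 of EC.2 gives $\mathbb Ee^{Q/(8\sigma^2)}\le e^{dT/2}$. By Markov's inequality, with probability at least $1-\delta/4$,
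$$
Q\le4\sigma^2dT+8\sigma^2\log\frac4\delta\le4\sigma^2dT+\frac{T\epsilon^2}{16\,dN^2}\le dT(4\sigma^2+L^2).
$$
Truncation does not increase the norm, so on this event
$$
\sum_t\|\tilde g^t\|_2^2\le2dTL^2+2Q\le dT(4L^2+8\sigma^2)\le dTK^2,
$$
which is (8).

Substituting $T$ and $n$ into $2dT+(d+1)n$ gives the stated cost. The ceilings contribute $O(d)$, which is absorbed because $NL/\epsilon\ge1$. ∎
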